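\documentclass[oneside,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\PCLS}{\mathrm{PCLS}}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{Elementary Error Bounds for Partially-Compressed Least-Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial compression speeds up least-squares by sketching the Gram matrix and leaving the linear term exact. Becker, Kawas, Petrik and Ramamurthy stated an error bound for this estimator with sub-Gaussian sketches and with randomized orthogonal systems (ROS). We give a short proof that uses no net, no bound on the longest row, and no quoted concentration theorem. The sub-Gaussian case is proved as stated. In the ROS case the stated failure probability is false. We give a counterexample and prove the bound with a corrected probability, under a weaker condition on the sketch size. A second use of the same argument determines the best possible exponent up to a constant factor.
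\end{abstract}

\section{Introduction}

Sketching replaces a tall data matrix by a few random combinations of its rows, and least-squares is one of its main applications. Let $A\in\R^{M\times N}$ have full column rank, so that $\operatorname{rank}(A)=N$, and let $b\in\R^M$. The uncompressed solution is
\[
x_\LS=(A\tp A)^{-1}A\tp b .
\]
Given a random $\Phi\in\R^{m\times M}$ with $\E\,\Phi\tp\Phi=I$, the \emph{partially-compressed} solution minimizes $\frac12\|\Phi Ax\|^2-b\tp Ax$:
\[
x_\PCLS=(A\tp\Phi\tp\Phi A)^{-1}A\tp b .
\]
It is also known as the Hessian sketch \cite{ihs}. We write $\|\cdot\|$ for the Euclidean and spectral norms.

The approximation guarantee of Becker et al.\ \cite[Theorem~2]{bkpr} asserts that, for $\epsilon\in(0,1)$,
\begin{equation}\label{eq:claim}
\|A(x_\PCLS-x_\LS)\|\le\epsilon\,\|Ax_\LS\|
\quad\text{with probability at least}\quad 1-c_1e^{-c_2m\epsilon^2}
\end{equation}
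in two cases: (i) $\Phi$ is sub-Gaussian and $m>c_0N/\epsilon^2$; (ii) $\Phi$ is a ROS sketch and $m>c_0'N\log^4(N)/\epsilon^2$. Their proof rests on four lemmas of Pilanci and Wainwright \cite{pw}, which come from empirical process theory.

We prove (i) in full. \emph{Case (ii) is false as stated} (Proposition~\ref{prop:false}). We prove it with $\log N$ in place of $\log^4N$, and with the exponent $m\epsilon^2$ replaced by $\min\{m\epsilon^2/N,\,\epsilon\sqrt m\}$. Both results hold for all $b$ simultaneously, and Sections~\ref{sec:setup}--\ref{sec:bounds} contain the whole proof. Separately, Theorem~\ref{thm:sharp} shows that for one fixed $b$ the best possible ROS exponent is of order $\min\{m/N,\,\epsilon\sqrt m\}$.

The shortest earlier route that we know reduces the problem to a subspace embedding (see \cite[Proposition~1]{ihs} and \cite{aar}) and then quotes an embedding theorem. For sub-Gaussian sketches, that theorem is proved with a net and Bernstein's inequality \cite{vershynin}. For ROS sketches the proof has two stages. One bounds the longest row of the randomly transformed matrix by a concentration inequality. One then analyzes the sampling by the matrix Chernoff bound \cite{tropp} or the noncommutative Khintchine inequality \cite{cnw}. Table~\ref{tab:context} compares the routes.

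\begin{table}[t]
\centering\small
\begin{tabular}{l|ll}
\toprule
 & Sub-Gaussian & ROS\\
\midrule
Becker et al.\ \cite{bkpr} & \cite[Lemmas 2, 3]{pw} & \cite[Lemmas 4, 5]{pw}\\
Embedding theorems & net, Bernstein \cite{vershynin} & longest row, then matrix Chernoff \cite{tropp}\\
 & & or noncommutative Khintchine \cite{cnw}\\
This paper & average over a ball (Lemma~\ref{lem:sg}) & resample one row (Lemmas~\ref{lem:level}, \ref{lem:ros})\\
\bottomrule
\end{tabular}
\caption{The probabilistic ingredients of each proof.}\label{tab:context}
\end{table}

We keep the reduction. Our saving in the sub-Gaussian case is modest: a random direction replaces the net, as in the variational arguments of \cite{oliveira,zhiv}. The main saving is in the ROS case, where a single moment computation handles the signs and the sampling together. Its resampling step is the exchangeable-pair argument of Mackey, Jordan, Chen, Farrell and Tropp \cite[Lemmas~2.4, 3.4 and Theorem~7.1]{mjcft}, which we reprove in the few lines needed here. Closing such an estimate by a quadratic inequality goes back to Rudelson \cite{rudelson}. The ingredient that we have not seen elsewhere is Lemma~\ref{lem:level}, which replaces the longest row by the logarithm of an average. This removes the union bound over rows and the conditioning on a good event. It also removes the terms $\log M$ and $\log(1/\epsilon)$ that appear in the sketch sizes of \cite{tropp} and \cite{cnw}, respectively.

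\section{Partially-Compressed Least-Squares}\label{sec:setup}

In this section, we express the error through one $N\times N$ matrix. Write $A=UR$, where $U\tp U=I$ and $R$ is invertible. Let $y_1,\dots,y_m\in\R^N$ be the rows of $\sqrt m\,\Phi U$, and put
\[
G=\frac1m\sum_{i=1}^m y_iy_i\tp,\qquad X=G-I,\qquad w=U\tp b .
\]
Then $Ax_\LS=Uw$ and $Ax_\PCLS=UG^{-1}w$. If $\|X\|\le\frac12$, then $G$ is invertible and
\begin{equation}\label{eq:reduce}
\|A(x_\PCLS-x_\LS)\|=\|G^{-1}Xw\|\le2\|Xw\|\le2\|X\|\,\|Ax_\LS\| .
\end{equation}

The two families of sketches are those of \cite{pw,ihs}, scaled as in \cite{bkpr}.
\begin{itemize}
\item \emph{Sub-Gaussian.} The rows $s_i$ of $\sqrt m\,\Phi$ are independent, $\E s_is_i\tp=I$, and $\PP(|\langle s_i,u\rangle|\ge t)\le2e^{-t^2/2\sigma^2}$ for all unit vectors $u$ and all $t\ge0$. Integrating this tail gives $\E e^{\langle s_i,u\rangle^2/4\sigma^2}\le3$. As usual, $\sigma\ge1$ is treated as a constant. Gaussian and random-sign matrices have $\sigma=1$.
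\item \emph{ROS.} Let $H$ be an $M\times M$ orthogonal matrix with entries $\pm M^{-1/2}$, and let $D$ be a diagonal matrix of independent uniform signs. Row $i$ of $\Phi$ is row $j_i$ of $\sqrt{M/m}\,HD$. The indices $j_1,\dots,j_m$ are uniform, and independent of each other and of $D$.
\end{itemize}

\section{Concentration of the Compressed Gram Matrix}\label{sec:gram}

By \eqref{eq:reduce}, it is enough to bound $\|X\|$. We do so for each family in turn.

\subsection{Sub-Gaussian Sketches}

\begin{lem}\label{lem:sg}
For a sub-Gaussian sketch and $\delta\in(0,1)$, we have $\PP(\|X\|>\delta)\le2\cdot3^Ne^{-cm\delta^2}$, where $c>0$ depends only on $\sigma$.
\end{lem}
\begin{proof}
Let $\theta$ be uniform in the ball of radius $3$ in $\R^N$, independently of $X$. Let $h$ be a unit eigenvector of $X$ with eigenvalue $\pm\|X\|$, and write $\theta=ah+z$ with $z\perp h$. Given $X$, the event $\|\theta-2h\|\le1$ has probability $3^{-N}$. On this event,
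\[
|\theta\tp X\theta|\ge(a^2-\|z\|^2)\|X\|\ge\bigl(a^2+(a-2)^2-1\bigr)\|X\|\ge\|X\| .
\]
Hence $\PP(\|X\|>\delta)\le3^N\,\PP(|\theta\tp X\theta|>\delta)$.

Now fix $\theta$. The variables $\zeta_i=\langle y_i,\theta\rangle^2/36\sigma^2$ are independent and satisfy $\E e^{\zeta_i}\le3$. For $|\lambda|\le1$, the power series gives $e^{\lambda\zeta_i}\le1+\lambda\zeta_i+\lambda^2e^{\zeta_i}$, so $\E e^{\lambda(\zeta_i-\E\zeta_i)}\le e^{3\lambda^2}$. With $t=\delta/36\sigma^2$ and $\lambda=\pm t/6$, Markov's inequality yields
\[
\PP(|\theta\tp X\theta|>\delta)=\PP\Bigl(\Bigl|\sum_i(\zeta_i-\E\zeta_i)\Bigr|>mt\Bigr)\le2e^{-mt^2/12}.\qedhere
\]
\end{proof}

\subsection{ROS Sketches}

Let $r_1,\dots,r_M$ be the rows of $\sqrt M\,HDU$. Then $y_i=r_{j_i}$, and $\frac1M\sum_jr_jr_j\tp=I$ for every $D$. For $g\in\R^N$, independence of the signs gives $\E e^{\langle y_1,g\rangle}=\prod_l\cosh\bigl((Ug)_l\bigr)\le e^{\|g\|^2/2}$. Averaging over $g\sim\mathcal N(0,\frac12I)$, a standard device (see \cite{hkz}), we get
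\begin{equation}\label{eq:row}
\E e^{\|y_1\|^2/4}\le2^{N/2}.
\end{equation}
Let $\nu$ be the random measure that puts mass $1/m$ on each $y_i$ and mass $1/M$ on each $r_j$. Then
\[
\int yy\tp\,d\nu=X+2I,\qquad\text{and}\qquad \E\int\varphi\,d\nu=2\,\E\varphi(y_1)\quad\text{for every function }\varphi .
\]
We write $\preceq$ for the semidefinite order, and $\|Z\|_{L^p}=(\E|Z|^p)^{1/p}$.

\begin{lem}\label{lem:level}
Let $f:\R^N\to[0,\infty)$, and define $L$ by $e^{L/8}=3\int e^{f(y)/8}\|y\|^2\,d\nu$. Then, for $p\ge1$,
\[
\int f(y)\,yy\tp\,d\nu\preceq L\,(X+3I)
\qquad\text{and}\qquad
\|L\|_{L^p}\le3p+8\log\E e^{L/8}.
\]
\end{lem}
\begin{proof}
Both claims come from the inequality $t\le3e^{t/8}$, which holds for all real $t$. Taking $t=f(y)-L$ gives
\[
f(y)\,yy\tp\preceq L\,yy\tp+3e^{(f(y)-L)/8}\|y\|^2I .
\]
The right side integrates to $L(X+2I)+I$. Also $L\ge8\log3>1$, because $\int\|y\|^2d\nu\ge N$. This proves the first claim. For the second, let $a=8\log\E e^{L/8}$ and take $t=(L-a)/p$. Then $L\le a+3p\,e^{(L-a)/8p}$, and this exponential has $L^p$ norm $1$.
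\end{proof}

\begin{lem}\label{lem:ros}
For a ROS sketch and an even $p\ge2$, put $\eta=44\,p(N+p)/m$. If $\eta\le1$, then
\[
\E\|X\|^p\le\E\tr X^p\le N\eta^{p/2}.
\]
\end{lem}
\begin{proof}
Pick $i$ uniformly from $\{1,\dots,m\}$ and redraw $j_i$, keeping $D$. This replaces $y=y_i$ by a new row $z$, and $X$ by $X'=X-(yy\tp-zz\tp)/m$. The pairs $(X,X')$ and $(X',X)$ have the same law. Let $\E'$ denote expectation given $D,j_1,\dots,j_m$. Then $m\,\E'(X-X')=X$.

Take $L$ from Lemma~\ref{lem:level} with $f(y)=\|y\|^2$. Since $(P-Q)^2\preceq2P^2+2Q^2$ for symmetric $P$ and $Q$,
\begin{equation}\label{eq:var}
m^2\,\E'(X-X')^2\preceq2\int\|y\|^2yy\tp\,d\nu\preceq2L(X+3I).
\end{equation}
By $\|y\|^2\le3e^{\|y\|^2/8}$ and \eqref{eq:row}, we have $\E e^{L/8}\le18\cdot2^{N/2}$. Thus $\|L\|_{L^p}\le3p+3N+24\le11(N+p)$.

Convexity of $t^{p-2}$ gives, for all real $\alpha$ and $\beta$,
\[
(\alpha-\beta)(\alpha^{p-1}-\beta^{p-1})\le\tfrac p2(\alpha-\beta)^2(\alpha^{p-2}+\beta^{p-2}).
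\]
Sum this over the eigenvalues $\alpha$ of $X$ and $\beta$ of $X'$, weighting each pair by the squared inner product of the corresponding vectors in orthonormal eigenbases. The summation turns each product $\alpha^k\beta^l$ into $\tr(X^kX'^{\,l})$, so it gives the first inequality below. Using the symmetry of $(X,X')$ twice, and then \eqref{eq:var},
\begin{align*}
\E\tr X^p
&=m\,\E\tr\bigl[(X-X')X^{p-1}\bigr]
=\frac m2\,\E\tr\bigl[(X-X')(X^{p-1}-X'^{\,p-1})\bigr]\\
&\le\frac{mp}2\,\E\tr\bigl[(X-X')^2X^{p-2}\bigr]
\le\frac pm\,\E\bigl[L\tr(X^{p-1}+3X^{p-2})\bigr].
\end{align*}
Let $s=(\E\tr X^p/N)^{1/p}$, the $L^p$ norm of a uniformly chosen eigenvalue of $X$. H\"older's inequality now gives $s^p\le\frac pm\|L\|_{L^p}(s^{p-1}+3s^{p-2})$, and hence $s^2\le\eta\,(s+3)/4$. As $\eta\le1$, this forces $s\le1$, and then $s^2\le\eta$.
\end{proof}

\section{Approximation Error Bounds}\label{sec:bounds}

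The guarantee now follows by choosing parameters. Accuracy is measured as in \cite{bkpr}.

\begin{defn}[$\epsilon$-optimal solution]
A vector $\hat x$ is \emph{$\epsilon$-optimal} if $\|A(\hat x-x_\LS)\|\le\epsilon\|Ax_\LS\|$. The sketch \emph{fails} for $b$ unless $x_\PCLS$ exists and is $\epsilon$-optimal.
\end{defn}

\begin{thm}[Approximation Guarantee]\label{thm:main}
There are positive constants $c_0,c_0',c_1,c_2$ such that, for every $A$ and every $\epsilon\in(0,1)$, the solution $x_\PCLS$ is $\epsilon$-optimal for all $b$ with probability at least
\begin{itemize}
\item[(i)] $1-c_1\exp(-c_2m\epsilon^2)$, if $\Phi$ is a sub-Gaussian sketch and $m>c_0N/\epsilon^2$;
\item[(ii)] $1-c_1\exp\bigl(-c_2\min\{m\epsilon^2/N,\ \epsilon\sqrt m\}\bigr)$, if $\Phi$ is a ROS sketch and $m>c_0'N\log(N)/\epsilon^2$.
\end{itemize}
\end{thm}
\begin{proof}
By \eqref{eq:reduce}, it suffices to bound $\PP(\|X\|>\epsilon/2)$.

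(i) Apply Lemma~\ref{lem:sg} with $\delta=\epsilon/2$. For $c_0=9/c$ we have $3^N\le e^{cm\epsilon^2/8}$, which leaves $2e^{-cm\epsilon^2/8}$.

(ii) Let $T=\min\{m\epsilon^2/N,\epsilon\sqrt m\}$, and let $p$ be the largest even integer not exceeding $T/3000$. Then $p(N+p)\le m\epsilon^2/1500$. By Lemma~\ref{lem:ros} and Markov's inequality (or trivially, if $p=0$),
\[
\PP(\|X\|>\epsilon/2)\le N(176/1500)^{p/2}\le Ne^{-p}\le Ne^{2-T/3000}.
\]
For $c_0'=6000^2$ we have $T\ge6000\log N$, which leaves $e^{2-T/6000}$.
\end{proof}

The same proof covers real Fourier-type bases, whose entries satisfy only $|H_{jl}|\le\sigma/\sqrt M$. There \eqref{eq:row} holds for $y_1/\sigma$, one takes $f(y)=\|y\|^2/\sigma^2$, and only the constants change.

\section{Worst-Case Behavior of ROS Sketches}\label{sec:worst}

This section explains why the ROS probability in \eqref{eq:claim} had to change. Let $H$ be the Walsh--Hadamard matrix, so that $H_{jl}=M^{-1/2}(-1)^{\langle j,l\rangle}$ for $0\le j,l<M$ written in binary. For a power of two $k\le M$, let $u$ have its first $k$ entries equal to $k^{-1/2}$ and the others zero. Then $\sqrt M(Hu)_j$ equals $\sqrt k$ if $k$ divides $j$, and $0$ otherwise. Therefore
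\begin{equation}\label{eq:binomial}
\|\Phi Du\|^2=kB/m,\qquad\text{where } B=\#\{i:k\text{ divides }j_i\}\sim\operatorname{Binomial}(m,1/k).
\end{equation}
The following obstruction is the coupon-collector effect observed by Tropp \cite{tropp}.

\begin{prop}\label{prop:false}
For the Walsh--Hadamard sketch and $2\le N\le M$, there are $A$ and $b$ with failure probability at least $e^{-3m/N}$ for every $\epsilon$. Consequently, no positive universal constants make \eqref{eq:claim} true in case (ii), even if $\log^4N$ is read as $\log^4M$.
\end{prop}
\begin{proof}
Let $A$ consist of the first $N$ columns of the identity, let $b$ be its first column, and take $N/2<k\le N$. Then $Du$ lies in the range of $A$, and $b\tp Du\ne0$. If $B=0$, then $\Phi Du=0$, so the partially-compressed objective is unbounded below. This happens with probability $(1-1/k)^m\ge4^{-m/k}\ge e^{-3m/N}$.

Given $c_0',c_1,c_2$, fix $\epsilon=\frac12$ and $N>\max\{2,12/c_2\}$. Let $m$ be a large power of two, and let $M=m^2$. The condition on $m$ holds under either reading, but $e^{-3m/N}>c_1e^{-c_2m/4}$.
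\end{proof}

The next theorem gives the strongest true form of case (ii) for a single right-hand side. Theorem~\ref{thm:main} does not depend on it.

\begin{thm}[Optimal ROS Exponent]\label{thm:sharp}
There are positive universal constants $c_0,c_1,c_2$ with the following property. Let $\epsilon\in(0,1)$ and $m\ge c_0(N/\epsilon^2+N\log N)$, and put $T=\min\{m/N,\ \epsilon\sqrt m\}$.
\begin{itemize}
\item[(a)] For every $A$ and $b$, a ROS sketch fails with probability at most $c_1e^{-c_2T}$.
\item[(b)] If $N\ge2$ and $M\ge m$ is a power of two, there are $A$ and $b$ for which the Walsh--Hadamard sketch fails with probability at least $e^{-20T}$.
\end{itemize}
\end{thm}
Appendix~\ref{app:sharp} contains the proof.

\section{Conclusion}

The error of partial compression is controlled by the distance of one Gram matrix from the identity. An average over a ball bounds this distance for sub-Gaussian sketches, and resampling one row bounds it for ROS sketches. The two families need the same number of rows up to a factor $\log N$, independently of $M$. Their reliability differs: the failure probability decays exponentially in $m\epsilon^2$ for sub-Gaussian sketches, but in the worst case only exponentially in $\min\{m/N,\epsilon\sqrt m\}$ for ROS sketches.

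\appendix

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}[Proof of (a)]
By \eqref{eq:reduce} and homogeneity, it suffices to show, for a fixed unit vector $w$, that $\|X\|\le\frac12$ and $\|Xw\|\le\epsilon/2$ with the stated probability. Let $p$ be the largest even integer not exceeding $\gamma T$. We choose the constant $\gamma$ small and then $c_0$ large. Since $T\ge\min\{c_0(1+\log N),\sqrt{c_0N}\}$, this ensures
\begin{equation}\label{eq:choice}
p\ge2+2\log N,\qquad \frac{44\,p(N+p)}m\le\frac1{4e^2},\qquad \frac{372\,(N+p^2)}m\le\frac{\epsilon^2}{4e^2}.
\end{equation}
Lemma~\ref{lem:ros} then gives $\PP(\|X\|>\frac12)\le Ne^{-p}\le e^{-p/2}$, and also $\E\|X\|^p\le1$.

Keep $X'$, $\E'$ and $L$ from the proof of Lemma~\ref{lem:ros}. Put $v=Xw$, $v'=X'w$, $d=v-v'$ and $\hat v=v/\|v\|$, with $\hat v=w$ if $v=0$. If $\|v\|\ge\|v'\|$, then $0\le\|v\|-\|v'\|\le\langle d,\hat v\rangle$, and so
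\begin{align*}
\bigl\langle d,\ \|v\|^{p-2}v-\|v'\|^{p-2}v'\bigr\rangle
&=\|v'\|^{p-2}\|d\|^2+\bigl(\|v\|^{p-2}-\|v'\|^{p-2}\bigr)\langle d,v\rangle\\
&\le\|v\|^{p-2}\bigl(\|d\|^2+p\langle d,\hat v\rangle^2\bigr).
\end{align*}
The left side is symmetric in $v$ and $v'$. It is therefore always at most the last expression plus the same expression with $v$ and $v'$ exchanged. Since $m\,\E'd=v$, the left side has expectation $\frac2m\E\|v\|^p$. Hence
\begin{equation}\label{eq:vector}
\E\|v\|^p\le m\,\E\Bigl[\|v\|^{p-2}\bigl(\|d\|^2+p\langle d,\hat v\rangle^2\bigr)\Bigr].
\end{equation}

Let $K$ be the variable that Lemma~\ref{lem:level} provides for $f(y)=\langle y,w\rangle^2$. By \eqref{eq:var} and that lemma,
\[
m^2\,\E'\|d\|^2\le2L(\|X\|+3),\qquad
m^2\,\E'\langle d,\hat v\rangle^2\le2\int\langle y,w\rangle^2\langle y,\hat v\rangle^2d\nu\le2K(\|X\|+3).
\]
To bound $K$, apply \eqref{eq:row} to the one-column matrix $Uh$. This gives $\E e^{\langle y_1,h\rangle^2/4}\le\sqrt2$ for every unit vector $h$. For an orthonormal basis $h_1,\dots,h_N$ we have $\|y\|^2\le3\sum_le^{\langle y,h_l\rangle^2/8}$, so Cauchy--Schwarz yields $\E e^{K/8}\le18\sqrt2\,N$. Thus $\|K\|_{L^p}\le25p$, and $\|L+pK\|_{L^p}\le31(N+p^2)$.

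The $L^p$ norm of $\|X\|+3$ is less than $6$. H\"older's inequality in \eqref{eq:vector}, with exponents $\frac p{p-2}$, $p$ and $p$, now gives
\[
(\E\|v\|^p)^{2/p}\le\frac2m\cdot31(N+p^2)\cdot6=\frac{372\,(N+p^2)}m .
\]
By \eqref{eq:choice} and Markov's inequality, $\PP(\|v\|>\epsilon/2)\le e^{-p}$. The total failure probability is at most $2e^{-p/2}\le2e^{1-\gamma T/2}$.
\end{proof}

\begin{proof}[Proof of (b)]
If $T=m/N$, use Proposition~\ref{prop:false}. Otherwise $T=\epsilon\sqrt m$, and $T\ge64$ for large $c_0$. We use the vector $u$ of Section~\ref{sec:worst} as a hard instance, as in the Johnson--Lindenstrauss lower bounds of \cite{bkw,fhl}. Take $T\le k<2T$, let $b=u$, and let $A$ have $u$ in its range. Then $Uw=u$ and $\|w\|=1$.

With probability $2^{-k}$, independently of $B$, we have $Du=u$. In that case $w\tp Gw=kB/m$ by \eqref{eq:binomial}. If $G$ is invertible, then
\[
\|G^{-1}w-w\|\ge w\tp G^{-1}w-1\ge\frac1{w\tp Gw}-1 .
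\]
So the sketch fails whenever $Du=u$ and the event $\mathcal E=\{B<m/(k(1+\epsilon))\}$ occurs.

Let $\mathbb Q$ be the law under which each of the $m$ trials defining $B$ succeeds with probability $q=1/(k(1+3\epsilon))$. The threshold in $\mathcal E$ exceeds $mq$ by at least $\epsilon m/4k$. Chebyshev's inequality therefore gives $\mathbb Q(\mathcal E)\ge1-16k/T^2\ge\frac12$. By Cauchy--Schwarz,
\[
\frac14\le\PP(\mathcal E)\,\E\Bigl[\Bigl(\frac{d\mathbb Q}{d\PP}\Bigr)^2\Bigr]
=\PP(\mathcal E)\Bigl(1+\frac{(q-1/k)^2}{(1/k)(1-1/k)}\Bigr)^m
\le\PP(\mathcal E)\,e^{18\epsilon^2m/k}\le\PP(\mathcal E)\,e^{18T}.
\]
The failure probability is thus at least $2^{-2T}\cdot\frac14e^{-18T}\ge e^{-20T}$.
\end{proof}

\end{document}
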